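# Single-Loop Variable-Metric Algorithms for Nondifferentiable Optimization: Convergence, Rates, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uryas'ev proposed correcting the matrix of a subgradient algorithm once per iteration by the outer product of the last two subgradients. He proved convergence for smooth functions and used inner loops for nonsmooth ones. We show that, under explicit conditions on its two stepsizes, the single-loop algorithm minimizes every Lipschitz convex function with a nonempty bounded solution set, from any initial matrix. In dimension at least three, we determine exactly which stepsizes work among regular sequences with nonincreasing ratio and summable product. Equal stepsizes, the original choice, can fail even from the unit matrix. Suitable stepsizes give the last-iterate rate $O(s^{-1/5})$; if the gradient is Lipschitz, others give $O(1/s)$. Symmetric and positive semidefinite matrices and Lipschitz weakly convex functions are also treated.

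**Key Words.** Nonsmooth optimization, variable-metric algorithms, hypergradient descent, stepsize conditions.

## 1. Introduction

A variable-metric algorithm multiplies the subgradient by a matrix that is adjusted during the run. Uryas'ev (Ref. 1; see Ref. 2 for a stochastic version) adjusts this matrix by a second subgradient algorithm. In the cheapest form of his method, each iteration computes one subgradient and adds the outer product of the last two subgradients to the matrix. We call this the single-loop algorithm.

Theorem 3.1 of Ref. 1 gives the rate $s^{-1/2}$ for the best value found by this algorithm, provided that the gradient is Lipschitz. The nonsmooth results of Ref. 1 require an inner loop and give no rate. In Theorem 4.1 there, the last inner loop is infinite, and its trial points follow the ordinary subgradient method. Theorem 4.2 there requires strict convexity and exact line searches, and guarantees an accuracy fixed in advance.

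Rules of this kind were rediscovered in machine learning (Refs. 3 and 4) and are now called hypergradient descent. Gao, Chu, Ye, and Udell (Refs. 5 and 6) proved $O(1/s)$ and sharper estimates for smooth convex functions, using safeguards such as the rejection of uphill steps. Their approach has been extended to stochastic and operator splitting methods (Refs. 7 and 8). Related reductions of nonconvex optimization to online learning appear in Refs. 9–11. To our knowledge, it has remained open whether the single-loop algorithm converges for nonsmooth convex functions when the matrix can change substantially.

We answer this question for Lipschitz convex functions with a nonempty bounded solution set. The answer depends on the ratio of the two stepsizes.

- Section 3 gives conditions under which the whole sequence of function values converges to the minimum. No inner loop, line search, strict convexity, or function evaluation is needed. The initial matrix may be zero or negative definite.
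- Section 4 shows that, within a regular class of stepsizes and in dimension at least three, the decisive condition is necessary. It also shows that smoothness cannot simply be deleted from Theorem 3.1 of Ref. 1.
- Section 5 gives rates. For the functions covered by that theorem, a change of stepsizes improves $s^{-1/2}$ for the best iterate to $1/s$ for the last iterate.
- Section 6 treats weakly convex functions.

Our nonsmooth rate $s^{-1/5}$ is slower than the rate $s^{-1/2}$ of the subgradient method with a fixed metric (Ref. 12). The results advance the theory of the adaptive rule; they do not lower the complexity of general convex minimization.

## 2. Outline of the Approach

Consider the problem

$$f(x)\to\min_{x\in R^n}. \tag{1}$$

Denote by $f^*$ the infimum of $f$ and by $X^*$ the set of minimum points. Let $\mathcal F$ be the class of Lipschitz convex functions for which $X^*$ is nonempty and bounded. Such functions have bounded level sets. We write $L$ for a Lipschitz constant of $f$. Matrices carry the Frobenius norm and inner product.

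Let $\mathcal K\subset R^{n\times n}$ be a closed convex cone containing every matrix $qq^T$, and let $\Pi$ be the projection onto $\mathcal K$. Given $x^0$, $H^0\in\mathcal K$, and positive stepsizes $\rho_s,\lambda_s$, the algorithm is

$$x^{s+1}=x^s-\rho_sH^s\xi^s, \tag{2a}$$

$$H^{s+1}=\Pi\big(H^s+\lambda_s g^{s+1}\xi^{sT}\big). \tag{2b}$$

Here $g^s$ is any element of $\partial f(x^s)$, and $\xi^s=g^s/\|g^s\|$, with $\xi^s=0$ if $g^s=0$.

For $\mathcal K=R^{n\times n}$, there is no projection, and we speak of the *basic algorithm*. With $\lambda_s=\rho_s$ and $H^0=I$, it is algorithm (6) of Ref. 1. One may also take for $\mathcal K$ the symmetric matrices, as in Section 5 of Ref. 1, or the positive semidefinite ones. The map $\Pi$ is positively homogeneous and satisfies

$$\|\Pi X-U\|\le\|X-U\|,\qquad \langle U,\Pi X\rangle\ge\langle U,X\rangle,\qquad U\in\mathcal K. \tag{3}$$

Introduce the quantities

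$$\kappa_s=\rho_s/\lambda_s,\qquad \tau_s=(\rho_s\lambda_s)^{1/2},\qquad \beta_s=1-(\kappa_{s+1}/\kappa_s)^{1/2},\qquad \gamma_s=\beta_s/\tau_s .$$

In terms of $W^s=\kapp_s^{1/2}H^s$ and $\hat W^s=\kappa_s^{1/2}H^{s+1}$, the algorithm becomes

$$x^{s+1}=x^s-\tau_sW^s\xi^s,\qquad \hat W^s=\Pi(W^s+\tau_sg^{s+1}\xi^{sT}),\qquad W^{s+1}=(1-\beta_s)\hat W^s. \tag{4}$$

This resembles the heavy-ball method (Ref. 13), with a matrix velocity $W^s$, a time step $\tau_s$, and a friction coefficient $\gamma_s$. Equal stepsizes mean that there is no friction. We impose two conditions, with the convention $1/0=\infty$.

**(A)** The sequence $\kappa_s$ is nonincreasing, and $\sum\tau_s^2<\infty$.

**(B)** There exist an index $s_0$ and a nonincreasing sequence $\omega_s$, $s\ge s_0$, such that

$$0\le\omega_s\le\min\{\gamma_s,1/\gamma_s\},\qquad \sum_{s\ge s_0}\omega_s\tau_s=\infty .$$

Condition (B) says that the friction is neither too weak nor too strong. The role of nonintegrable friction is known for second-order differential equations (Ref. 14).

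The proof develops two ideas from Ref. 1. The first is an estimate of the matrix norm, which yields an energy inequality. The second is that $\langle q,H^sq\rangle$ grows when all subgradients make an acute angle with $q$. In Ref. 1, the inner loop keeps the point nearly fixed, so that a single $q$ suffices. We let $q$ move with the iterate and bound the resulting errors by the energy lost to friction.

## 3. Convergence for Nonsmooth Convex Functions

**Theorem 3.1.** Let $f\in\mathcal F$, and let (A) and (B) hold. Then, for all $x^0$, all $H^0\in\mathcal K$, and every choice of subgradients, algorithm (2) satisfies

$$f(x^s)\to f^*,\qquad \operatorname{dist}(x^s,X^*)\to0 .$$

We need three lemmas. They assume that $f$ is Lipschitz and bounded below, but do not use convexity. Put

$$\Delta_s=f(x^s)-f^*,\qquad w_s=\|W^s\|,\qquad k_s=\|\hat W^s\|,\qquad E_s=\Delta_s+w_s^2/2,$$

$$\delta_s=f(x^s)-f(x^{s+1})-\langle g^{s+1},x^s-x^{s+1}\rangle .$$

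By (3) and (4),

$$|w_s-k_s|\le\|\hat W^s-W^s\|\le L\tau_s,\qquad \|x^{s+1}-x^s\|\le\tau_sw_s. \tag{5}$$

**Lemma 3.1.** For every $s$,

$$\Delta_{s+1}+k_s^2/2\le E_s-\delta_s+\tau_s^2\|g^{s+1}\|^2/2. \tag{6}$$

If $\kappa_s$ is nonincreasing, then

$$E_{s+1}\le E_s-\delta_s-\beta_sk_s^2/2+L^2\tau_s^2/2. \tag{7}$$

**Proof.** Taking $U=0$ in (3), we get

$$k_s^2\le w_s^2+2\tau_s\langle g^{s+1},W^s\xi^s\rangle+\tau_s^2\|g^{s+1}\|^2 .$$

The middle term equals $2(\Delta_s-\Delta_{s+1}-\delta_s)$, which gives (6). Since $0\le\beta_s<1$, we have $w_{s+1}^2\le(1-\beta_s)k_s^2$, and (7) follows. □

**Lemma 3.2.** Let $\kappa_s$ be nonincreasing. Let $q:R^n\to R^n$ and $\psi:R^n\to[0,\infty)$ be Lipschitz with constant $M$, and let

$$\langle g,q(x)\rangle\ge\psi(x),\qquad g\in\partial f(x). \tag{8}$$

Write $q^s=q(x^s)$, $\psi_s=\psi(x^s)$, and $V_s=\langle q^s,W^sq^s\rangle$. Suppose that $\|q^s\|\le D$ and $w_s,k_s\le K$ for all $s$. Then

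$$V_{s+1}-V_s\ge\tau_s\psi_s^2/L-C(\beta_sk_s+\tau_sk_s^2+\tau_s^2), \tag{9}$$

where $C>0$ depends only on $L,M,D,K$.

**Proof.** From (8) and (5),

$$\langle g^{s+1},q^s\rangle\ge\psi_{s+1}-L\|q^{s+1}-q^s\|\ge\psi_s-M(1+L)K\tau_s .$$

Also, $\psi_s/L\le\langle\xi^s,q^s\rangle\le D$. The matrix $Q_s=q^sq^{sT}$ belongs to $\mathcal K$, so (3) gives

$$\langle Q_s,\hat W^s\rangle\ge V_s+\tau_s\langle g^{s+1},q^s\rangle\langle\xi^s,q^s\rangle\ge V_s+\tau_s\psi_s^2/L-DM(1+L)K\tau_s^2. \tag{10}$$

By (5), we have $\|Q_{s+1}-Q_s\|\le2DM\tau_s(k_s+L\tau_s)$. Hence

$$V_{s+1}=(1-\beta_s)\langle Q_{s+1},\hat W^s\rangle\ge\langle Q_s,\hat W^s\rangle-D^2\beta_sk_s-2DM\tau_s(k_s^2+LK\tau_s).$$

Together with (10), this proves (9). □

**Lemma 3.3.** In addition to the hypotheses of Lemma 3.2, assume (A), (B), and $\sum\beta_sk_s^2<\infty$. Then

$$\liminf_{s\to\infty}(\psi_s+k_s)=0 .$$

**Proof.** Since $|V_s|\le D^2K$ and $\omega_s$ is nonincreasing, summation by parts gives

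$$\sum_{s=s_0}^S\omega_s(V_{s+1}-V_s)\le2\omega_{s_0}D^2K .$$

Fix $\epsilon>0$. Condition (B) implies

$$\omega_s\tau_sk_s^2\le\beta_sk_s^2,\qquad \omega_s\tau_s^2\le\tau_s^2,$$

$$C\omega_s\beta_sk_s\le\omega_s\tau_s\Big(\epsilon+\frac{C^2\gamma_s^2k_s^2}{4\epsilon}\Big)\le\epsilon\omega_s\tau_s+\frac{C^2}{4\epsilon}\beta_sk_s^2 .$$

Multiplying (9) by $\omega_s$ and summing, we obtain

$$\sup_S\sum_{s=s_0}^S\omega_s\tau_s\big(\psi_s^2/L+k_s^2-\epsilon\big)<\infty .$$

As $\sum\omega_s\tau_s=\infty$, it follows that $\liminf(\psi_s^2/L+k_s^2)\le\epsilon$. The number $\epsilon$ is arbitrary. □

**Proof of Theorem 3.1.** Convexity gives $\delta_s\ge0$. By (7) and (A), the sequence $E_s$ converges and $\sum\beta_sk_s^2<\infty$. By (6) and (7), the numbers $\Delta_s$, $w_s^2/2$, and $k_s^2/2$ do not exceed

$$\bar E=E_0+(L^2/2)\sum_{s\ge0}\tau_s^2. \tag{11}$$

Let $D$ be the diameter of the level set $\{x:f(x)\le f^*+\bar E\}$. Fix $x^*\in X^*$, and take

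$$q(x)=x-x^*,\qquad \psi(x)=f(x)-f^* .$$

The hypotheses of Lemma 3.3 hold with $M=\max\{1,L\}$ and $K=(2\bar E)^{1/2}$. Thus $\Delta_s+k_s\to0$ along a subsequence. By (5), $E_s\to0$ along this subsequence, and therefore along the whole sequence. This proves the first assertion. The second follows because $x^s$ is bounded and $f$ is continuous. □

**Remark 3.1.** The proof uses only $\|\xi^s\|\le1$ and $\langle\xi^s,q^s\rangle\ge\psi_s/L$, so it also applies to $\xi^s=g^s/L$. Conditions (A) and (B) survive multiplication of both stepsizes by a common positive constant. The theorem therefore covers the unnormalized choice $\xi^s=g^s$, that is, formulas (2) and (5) of Ref. 1.

**Remark 3.2.** The global Lipschitz condition can be dropped if both stepsizes are multiplied by a sufficiently small common constant; this does not change $E_0$. Let $L$ be a Lipschitz constant on the 2-neighborhood of $T=\{x:f(x)\le f^*+E_0+1\}$. Choose the constant so that $L^2\sum\tau_s^2\le2$ and $2\tau_s^2(E_0+1)\le1$ for all $s$. Induction with (5) and (7) shows that every step has length at most one and every iterate lies in $T$. The proof then applies as written.

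## 4. Necessity of the Stepsize Condition

Call the stepsizes *regular* if $\gamma_s$ is monotone for large $s$ and $\rho_{s+1}/\rho_s$ stays in a compact subset of $(0,\infty)$.

**Theorem 4.1.** Let $n\ge3$, and let the stepsizes be regular and satisfy (A). For the basic algorithm, the following statements are equivalent:

(i) $\sum_s\tau_s\min\{\gamma_s,1/\gamma_s\}=\infty$;

(ii) $f(x^s)\to f^*$ for all $f\in\mathcal F$, all $x^0,H^0$, and every choice of subgradients;

(iii) with $H^0=I$, one has $\inf_sf(x^s)=f^*$ for all $f\in\mathcal F$, all $x^0$, and every choice of subgradients.

The main ingredient is a counterexample. It applies, for instance, to $\lambda_s=\rho_s=(s+1)^{-a}$ with $1/2<a\le1$. For these stepsizes, Theorem 3.1 of Ref. 1 gives convergence of the best value in the smooth case.

**Theorem 4.2.** Let $n\ge3$ and $\sum\rho_s^2<\infty$. Suppose that $\rho_s/\lambda_s$ and $\rho_{s+1}/\rho_s$ stay in a compact subset of $(0,\infty)$. Then there exist $f\in\mathcal F$, a point $x^0$, and a choice of subgradients for which the basic algorithm with $H^0=I$ satisfies

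$$\inf_sf(x^s)>f^* .$$

**Proof.** It suffices to take $n=3$. For larger $n$, add the norm of the remaining coordinates to $f$, and keep these coordinates and their subgradients equal to zero.

We construct a trajectory that ends on a circle, and then a function that generates it. As the algorithm permits, different subgradients will be chosen at repeated visits to a point. Let $e_1,e_2,e_3$ be the coordinate vectors, and let $\epsilon>0$ be small. Constants below are independent of $\epsilon$ and $s$.

*Step 1. Motion on the circle.* For odd $s\ge5$, put $\theta_s=\arcsin(\epsilon\rho_{s+1})$. Starting from $u_5=-e_2$, $t_5=e_1$, and $\mu_5=\epsilon^2$, define

$$u_{s+2}=u_s\cos\theta_s-t_s\sin\theta_s,\qquad t_{s+2}=u_s\sin\theta_s+t_s\cos\theta_s,\qquad \mu_{s+2}=\mu_s/\cos\theta_s .$$

Each pair $u_s,t_s$ is an orthonormal basis of the plane $e_3^\perp$. Set

$$v_s=\epsilon^2\big(t_s+u_s\tan(\theta_s/2)\big)=\epsilon^2\big(t_{s+2}-u_{s+2}\tan(\theta_s/2)\big). \tag{12}$$

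Suppose that, for some odd $s\ge5$,

$$x^s=\epsilon u_s,\qquad \xi^s=u_s,\qquad H^s=v_se_3^T+\mu_se_3t_s^T. \tag{13}$$

Choose the next two subgradients by

$$\lambda_sg^{s+1}=(\mu_s\tan\theta_s)e_3,\qquad \lambda_{s+1}g^{s+2}=\epsilon^2\big[\tan(\theta_s/2)+\tan(\theta_{s+2}/2)\big]u_{s+2}.$$

Since $H^su_s=0$, we get

$$x^{s+1}=x^s,\qquad \xi^{s+1}=e_3,\qquad H^{s+1}=v_se_3^T+\mu_{s+2}e_3t_{s+2}^T .$$

Next, $x^{s+2}=\epsilon u_s-\rho_{s+1}v_s=\epsilon u_{s+2}$. By (12), the second matrix correction replaces $v_s$ by $v_{s+2}$. Thus (13) holds at $s+2$.

Square summability gives $\epsilon^2\le\mu_s\le2\epsilon^2$ for small $\epsilon$. The assumptions on the ratios then give positive constants $c_1,c_2$ such that

$$c_1\epsilon^3\le\|g^s\|\le c_2\epsilon^3,\qquad s\ge6. \tag{14}$$

*Step 2. Reaching the circle from the unit matrix.* Fix $\alpha>0$ so large that $A=1+\alpha^2$ satisfies $\rho_3A^{-1/2}<\rho_2$. Put

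$$\eta=\epsilon^2A^{-1}\tan(\theta_5/2)=O(\epsilon^3),\qquad p=(\epsilon^2+\alpha\eta)e_1-\alpha^2\eta e_2 .$$

Take $\xi^0=(p-e_3)/\|p-e_3\|$. The table specifies $g^1,\dots,g^5$ and lists the matrices produced by (2b).

| $s$ | $\lambda_{s-1}g^s$ | $H^s$ |
|---|---|---|
| 1 | $\lVert p-e_3\rVert e_3$ | $e_1e_1^T+e_2e_2^T+e_3p^T$ |
| 2 | $\epsilon^2e_1$ | $H^1+\epsilon^2e_1e_3^T$ |
| 3 | $-e_1+\alpha e_2$ | $e_2(\alpha e_1+e_2)^T+e_3p^T+\epsilon^2e_1e_3^T$ |
| 4 | $\alpha A^{1/2}(e_2+\eta e_3)$ | $Ae_2e_2^T+\epsilon^2(e_3e_1^T+e_1e_3^T)$ |
| 5 | $-A(1+\eta^2)^{1/2}e_2$ | $(\epsilon^2e_1-A\eta e_2)e_3^T+\epsilon^2e_3e_1^T$ |

With $x^5=-\epsilon e_2$, relation (13) holds at $s=5$. Solving (2a) backward gives

$$x^4=-\epsilon e_2+\rho_4(1+\eta^2)^{-1/2}(Ae_2+\epsilon^2\eta e_1),\qquad x^3=x^4-d_3e_3,$$

$$x^1=x^2=x^4+\rho_2e_1+d_1e_3,\qquad x^0=x^1+\rho_0\xi^0,$$

where

$$d_3=\rho_3A^{-1/2}(\epsilon^2+\alpha A\eta)>0,$$

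$$d_1=\rho_2(\epsilon^2+\alpha\eta)-d_3=(\rho_2-\rho_3A^{-1/2})\epsilon^2+O(\epsilon^3).$$

*Step 3. The function.* Assign the values

$$f_1=f_2=2\epsilon^{5/2},\qquad f_3=f_4=\epsilon^{5/2},\qquad f_s=0\quad(s\ge5),$$

and put $h_s(x)=f_s+\langle g^s,x-x^s\rangle$ and $y=-\epsilon e_3$. We claim that, for small $\epsilon$,

$$h_s(x^l)\le f_l\quad(s,l\ge1),\qquad \sup_{s\ge1}h_s(y)<0. \tag{15}$$

The half-ball $B=\{x:\|x\|\le\epsilon,\ \langle x,e_3\rangle\le0\}$ contains $y$ and all $x^l$ with $l\ge5$. The claim follows from these observations.

- For $s\ge5$, the function $h_s$ is nonpositive on the circle, and $h_s(y)=-\epsilon\|g^s\|$. By (14), these last values are bounded away from zero.
- At $x^1,\dots,x^4$, the function $h_5$ is negative, and $h_s=O(\epsilon^3)$ for $s\ge6$.
- On $B$, both $h_3$ and $h_4$ are bounded above by a negative constant, because $x^3,x^4\to\rho_4Ae_2$ as $\epsilon\to0$.
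- We have $h_3(x^4)=f_4$, $h_3(x^1)<f_1$, $h_4(x^3)\le f_3$, and $h_4(x^1)=\epsilon^{5/2}+O(\epsilon^5)<f_1$.
- On $B\cup\{x^3,x^4\}$, we have $h_1\le f_1-d_1/\lambda_0<0$ and $h_2=f_2-\epsilon^2\rho_2/\lambda_1+O(\epsilon^3)<0$.

Let $F=\sup_{s\ge1}h_s$. This function is finite, convex, and Lipschitz. Put

$$f_0=\max\{F(x^0),0\},\qquad g^0=2\rho_0^{-1}(f_0+1)\xi^0,\qquad h_0(x)=f_0+\langle g^0,x-x^0\rangle .$$

At each of the points $y,x^1,x^2,\dots$, we have $\langle\xi^0,x-x^0\rangle=-\rho_0+O(\epsilon)$, and hence $h_0\le-1$. Finally, choose $R$ larger than the norms of $y$ and of all iterates, and set

$$f(x)=\max\{F(x),\ h_0(x),\ \|x\|-R\}.$$

Then $f\in\mathcal F$. By (15), $f(x^s)=h_s(x^s)=f_s\ge0$ for all $s$, so that $g^s\in\partial f(x^s)$. On the other hand, $f(y)<0$. □

**Proof of Theorem 4.1.** Assume (i). If $\gamma_s$ is eventually nonincreasing, choose an upper bound $\Gamma\ge1$ for it and take $\omega_s=\gamma_s/\Gamma^2$. If it is eventually nondecreasing, then $\gamma_s\ge c$ for some $c\in(0,1]$ and all large $s$; take $\omega_s=c^2/\gamma_s$. In both cases (B) holds, and Theorem 3.1 gives (ii). Clearly, (ii) implies (iii).

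Now suppose that (i) fails. If $\gamma_s$ is bounded, then $\sum\beta_s<\infty$, so $\kappa_s$ has a positive limit. Also, $\sum\rho_s^2=\sum\kappa_s\tau_s^2<\infty$. Theorem 4.2 shows that (iii) fails.

Otherwise, $\gamma_s$ eventually increases to infinity, and $\sum\tau_s/\gamma_s$ converges over all large $s$. Take $f(x)=\|x\|$. By (4) and (5), $w_{s+1}\le(1-\beta_s)w_s+\tau_s$. For large $s$, this gives

$$\|x^{s+1}-x^s\|\le\tau_sw_s\le\frac{w_s}{\gamma_s}-\frac{w_{s+1}}{\gamma_{s+1}}+\frac{\tau_s}{\gamma_s}.$$

Since also $w_s\le w_0+\sum_{l<s}\tau_l$, the length of the trajectory has a bound independent of $x^0$. Thus (iii) fails when $\|x^0\|$ is large. □

**Corollary 4.1.** Let $n\ge3$ and

$$\rho_s=\rho_0(s+1)^{-a},\qquad \lambda_s=\lambda_0(s+1)^{-b}, \tag{16}$$

where $a\ge b$ and $a+b>1$. Then statements (ii) and (iii) of Theorem 4.1 hold if and only if $a>b$ and $a+b\le2$.

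**Proof.** With $t=1/(s+1)$, we have $\gamma_s=t^{1-(a+b)/2}h(t)$, where $h$ is analytic at zero. Hence the stepsizes are regular. If $a=b$, then $\gamma_s=0$. If $a>b$, the terms of the series in (i) are of exact order $\min\{s^{-1},s^{1-a-b}\}$. □

For example, a constant $\lambda_s$ and $\rho_s=(s+1)^{-3/2}$ are admissible. Here $\sum\rho_s<\infty$, so a fixed matrix would not suffice.

**Remark 4.1.** The cone $\mathcal K$ cannot be replaced by the diagonal matrices, whatever positive stepsizes are prescribed. Take

$$f(x)=\max\{x_1-\rho_0,\ x_2-\rho_2,\ -x_1/\lambda_0,\ -x_2/\lambda_2\},\qquad x^0=(\rho_0,\rho_2),\qquad H^0=I .$$

The subgradients $e_1,-e_1/\lambda_0,e_2,-e_2/\lambda_2$ lead to $x^3=0$ and $H^3=0$. Thereafter, alternate $-e_1/\lambda_0$ and $-e_2/\lambda_2$. All further corrections have zero diagonal, so the point stays at the origin, although $f^*<f(0)$.

## 5. Rates of Convergence

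For nonsmooth functions, fix $\tau_0,\gamma_0>0$ with $\tau_0\gamma_0<1$, and put

$$\tau_s=\tau_0(s+1)^{-3/5},\qquad \gamma_s=\gamma_0(s+1)^{-1/5},\qquad P_s=\prod_{l<s}(1-\tau_l\gamma_l),$$

$$\rho_s=\tau_sP_s,\qquad \lambda_s=\tau_s/P_s. \tag{17}$$

This agrees with the notation of Section 2 and requires no information about $f$.

**Theorem 5.1.** For the stepsizes (17), the following statements hold.

(i) If $f\in\mathcal F$, then

$$f(x^s)-f^*\le C_*(s+1)^{-1/5},\qquad s\ge0 .$$

The constant $C_*$ depends only on $\tau_0,\gamma_0$ and on upper bounds for the numbers $L,\bar E,D$ in the proof of Theorem 3.1.

(ii) For these stepsizes and the basic algorithm, no larger exponent is possible in (i) with a constant of this kind.

**Proof.** (i) Use (9) with $\psi_s=\Delta_s$, and put

$$\Phi_s=E_s-\theta\gamma_sV_s,\qquad \theta=1/(8C).$$

The numbers $\tau_s^2$, $\beta_s\gamma_s^2$, and $\gamma_s-\gamma_{s+1}$ are $O((s+1)^{-6/5})$. Combining (7), (9), and $\gamma_sk_s\le\gamma_s^2+k_s^2$, we get

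$$\Phi_{s+1}\le\Phi_s-\beta_s\big(k_s^2/4+\theta\Delta_s^2/L\big)+C_1(s+1)^{-6/5}.$$

Since $w_s\le K$ and $|V_s|\le D^2w_s$, relation (5) gives $|\Phi_s|\le C_2(\Delta_s+k_s+\tau_s)$. Therefore, for some $c>0$,

$$\Phi_{s+1}\le\Phi_s-c(s+1)^{-4/5}\Phi_s^2+C_3(s+1)^{-6/5}. \tag{18}$$

Choose $B\ge\max\{\Phi_0,4C_3\}$ with $cB^2/4\ge C_3+B/5$, and put $b_s=B(s+1)^{-1/5}$. Note that

$$b_{s+1}\ge b_s-(B/5)(s+1)^{-6/5}\ge4b_s/5 .$$

If $\Phi_s\le b_s/2$, then (18) gives $\Phi_{s+1}\le3b_s/4\le b_{s+1}$. If $b_s/2<\Phi_s\le b_s$, it gives

$$\Phi_{s+1}\le b_s-(cB^2/4-C_3)(s+1)^{-6/5}\le b_{s+1}.$$

By induction, $\Phi_s\le b_s$ for all $s$. Statement (i) follows from $\Delta_s\le\Phi_s+\theta\gamma_sD^2K$.

(ii) We adapt the maximum function used for lower bounds in Ref. 12. Fix $S$, and let $e,e_0,\dots,e_S$ be an orthonormal basis of $R^{S+2}$. Write $x=te+\sum z_ie_i$. For $0<\epsilon\le1$, take

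$$f(x)=\max\{\epsilon t+\max_iz_i,\ \|x\|-3\},\qquad x^0=0,\qquad H^0=0 .$$

The numbers $L,\bar E,D$ are bounded independently of $S$ and $\epsilon$. With $g^s=\epsilon e+e_s$, the recursion gives, for $s\le S$,

$$x^s=-\frac{\epsilon^2}{1+\epsilon^2}\sum_{l=0}^{s-2}m_{ls}g^{l+1},\qquad m_{ls}=\lambda_l\sum_{j=l+1}^{s-1}\rho_j .$$

Since $\rho_j=(P_j-P_{j+1})/\gamma_j$, we have $m_{ls}\le\tau_l/\gamma_S$. Consequently,

$$|t^s|\le C_4\epsilon^3(S+1)^{3/5},\qquad \|z^s\|\le C_4\epsilon^2(S+1)^{1/5}.$$

Take $\epsilon=c'(S+1)^{-1/5}$, with $c'>0$ independent of $S$ and so small that both bounds are at most $1/2$. The first expression in the definition of $f$ is then the larger one at $x^s$. Moreover, $z_i^s\le0=z_s^s$ for all $i$, so indeed $g^s\in\partial f(x^s)$. Thus $f(x^s)\ge-\epsilon/2$ for all $s\le S$, whereas $f^*\le f(-e)=-\epsilon$. □

For smooth functions, the trace can take the place of $V_s$, as in Ref. 1. Friction then improves the rate.

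**Theorem 5.2.** Let $f\in\mathcal F$ have a Lipschitz gradient. Let the stepsizes be given by (16), with arbitrary $\rho_0,\lambda_0>0$ and with $a>1$, $1\le a+b<2$. Then, for all $x^0$ and $H^0\in\mathcal K$,

$$f(x^s)-f^*=O(s^{a+b-2}),$$

where the constant may depend on $n$. In particular, $a+b=1$ gives the rate $O(1/s)$.

**Proof.** Put $r=2-a-b\in(0,1]$. Since $a>1$, we have $r<a-b$. Furthermore,

$$\tau_s=\tau_0(s+1)^{-1+r/2},\qquad \kappa_s/\kappa_{s+1}=1+(a-b+o(1))/s .$$

As $k_s^2=(\kappa_s/\kappa_{s+1})w_{s+1}^2$, inequality (6) yields

$$E_{s+1}-E_s\le-\frac{a-b+o(1)}{2s}w_{s+1}^2+\frac{\tau_s^2}{2}\|g^{s+1}\|^2. \tag{19}$$

Let $L_2$ be a Lipschitz constant of the gradient, and put $T_s=\operatorname{Tr}W^s$. We have

$$\langle g^{s+1},\xi^s\rangle\ge\|g^{s+1}\|-2\|g^{s+1}-g^s\|.$$

Since $I\in\mathcal K$, relations (3)–(5) give

$$T_{s+1}-T_s\ge\tau_s\|g^{s+1}\|-2L_2\tau_s^2w_s-n^{1/2}\beta_sk_s. \tag{20}$$

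For any $\sigma_0\ge L\tau_0$, set $\sigma_s=\sigma_0(s+1)^{-r/2}$ and $\Psi_s=E_s-\sigma_sT_s$. Then $L\tau_s\le\sigma_s$, and

$$|\Psi_s-E_s|=O(s^{-r/2}E_s^{1/2}). \tag{21}$$

Both $\tau_s^2$ and $\beta_s$ are $O(1/s)$, and $w_s\le k_s+L\tau_s$. Thus (19) and (20) imply

$$\Psi_{s+1}-\Psi_s\le-\frac{a-b+o(1)}{2s}w_{s+1}^2-\frac{\sigma_0\tau_0}{2(s+1)}\|g^{s+1}\|+O\big(s^{-1-r/2}w_{s+1}+s^{-1-r}\big). \tag{22}$$

Maximizing over $w_{s+1}$ bounds the right side by $O(s^{-1-r})$. Hence $\Psi_s$ is bounded above, and $E_s$ is bounded by (21). The iterates are therefore bounded, and $\Delta_s\le D\|g^s\|$ for some $D$.

The trajectory does not depend on $\sigma_0$, so we may now increase it until $\sigma_0\tau_0\ge2D(a-b)$. Fix $r'\in(r,a-b)$. By (21) and (22), for large $s$,

$$\Big(1+\frac{r'}s\Big)\Psi_{s+1}-\Psi_s\le-\frac{a-b-r'+o(1)}{s}E_{s+1}+O\big(s^{-1-r/2}E_{s+1}^{1/2}+s^{-1-r}\big)\le C_5s^{-1-r}.$$

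Since

$$(1+r'/s)(1+1/s)^{-r}=1+(r'-r)/s+O(s^{-2}),$$

induction from a large index gives $\Psi_s\le Bs^{-r}$ for a sufficiently large $B$. Finally, (21) gives $E_s=O(s^{-r})$. □

## 6. Convergence for Weakly Convex Functions

Ref. 1 suggests applying the method to nonconvex functions. We justify this when $f+(m/2)\|\cdot\|^2$ is convex for some $m>0$. In this case, $\partial f(x)$ consists of the vectors $g$ satisfying

$$f(y)\ge f(x)+\langle g,y-x\rangle-(m/2)\|y-x\|^2,\qquad y\in R^n. \tag{23}$$

Following Davis and Drusvyatskiy (Ref. 15), we measure stationarity by

$$q(x)=x-\hat x,\qquad \hat x=\arg\min_y\{f(y)+m\|y-x\|^2\}.$$

Since $2mq(x)\in\partial f(\hat x)$, a small value of $\|q(x)\|$ means that $x$ is close to a nearly stationary point.

**Theorem 6.1.** Let $f$ be Lipschitz and bounded below, let $f+(m/2)\|\cdot\|^2$ be convex, and let (A) and (B) hold. Then every trajectory of algorithm (2) satisfies

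$$\liminf_{s\to\infty}\|q(x^s)\|=0 .$$

If, in addition, $\gamma_s$ stays in a compact subset of $(0,\infty)$, then $q(x^s)\to0$, and $0\in\partial f(\bar x)$ at every accumulation point $\bar x$.

**Proof.** We have $\|q(x)\|\le L/(2m)$. By (23),

$$\langle g-g',x-x'\rangle\ge-m\|x-x'\|^2,\qquad g\in\partial f(x),\quad g'\in\partial f(x').$$

Applied at $x$ and $\hat x$, this gives (8) with $\psi=m\|q\|^2$. Applied at $\hat x$ and $\hat y$, it gives $\|\hat x-\hat y\|\le2\|x-y\|$. Thus $q$ and $\psi$ are Lipschitz.

By (23) and (5), $\delta_s\ge-m\tau_s^2E_s$. Hence (7) implies

$$E_{s+1}\le(1+m\tau_s^2)E_s-\beta_sk_s^2/2+L^2\tau_s^2/2 .$$

Condition (A) shows that $E_s,w_s,k_s$ are bounded and that $\sum\beta_sk_s^2<\infty$. Lemma 3.3 gives the first assertion.

Under the additional assumption, (4) and (5) give

$$\sum\tau_sw_s^2<\infty,\qquad |w_{s+1}-w_s|\le C_6\tau_s .$$

Also, $\sum\tau_s=\infty$ by (B). Suppose that $w_s\ge2\epsilon$, and let $s'$ be the first index with $\sum_{l=s}^{s'}\tau_l>\epsilon/C_6$. Then $w_l\ge\epsilon$ for $s\le l\le s'$, so that $\sum_{l\ge s}\tau_lw_l^2>\epsilon^3/C_6$. This is impossible for large $s$. Therefore $w_s$, $k_s$, and $V_s$ tend to zero.

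For each large $s$, now choose $s'$ with $1\le\sum_{l=s}^{s'}\tau_l\le2$. By (5), $\psi_l-\psi_s\to0$ uniformly for $s\le l\le s'$. Summing (9) over this interval gives

$$\psi_s^2/L\le V_{s'+1}-V_s+o(1)\to0 .$$

The assertion about accumulation points follows from the continuity of $q$. □
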